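# The Price of Pooling Batches in Adaptive Linear Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence intervals for one linear functional of a $d$-dimensional parameter, when $n$ queries are made in $B$ adaptively designed batches. For a fixed design, the width of such an interval is a dimension-free multiple of the nominal standard error. For a fully sequential design, the known multipliers grow like $\sqrt{d\log n}$. We determine what happens in between. For all $B\ge 3$ and $d\ge3$, the optimal squared multiplier at confidence $1-\delta$ is
$$\Theta\big(d\min\{B,\ \log(1+\sqrt n/d)\}+\log(1/\delta)\big),$$
under both Gaussian feedback and Bradley–Terry preference feedback. Thus three batches already cost the whole factor $\sqrt d$, even if the estimator knows the sampling policy. Two batches behave differently. Under Gaussian feedback and at constant confidence, the optimal multiplier lies between $d^{1/3}$ and $d^{3/8}$. It reaches $\sqrt d$ when $\delta$ falls to $d^{-1/2}$, and this threshold is sharp up to a logarithm.

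## 1 Introduction

In linear regression with a fixed design and Gram matrix $V$, a functional $\langle v,\theta\rangle$ can be estimated to within $O(\sqrt{\log(1/\delta)})$ times its nominal standard error $\|v\|_{(I+V)^{-1}}$. If queries depend on earlier responses, the standard guarantee is weaker by a factor of about $\sqrt{d\log n}$ (Abbasi-Yadkori et al., 2011). Many bandit algorithms avoid this loss by working in batches. They fix the design within a batch, estimate from that batch alone, and discard the earlier data (Soare et al., 2014; Fiez et al., 2019; Jun et al., 2021; Mason et al., 2022).

This paper asks what it costs to keep the data. Suppose an experiment has $B$ batches, and we want an interval whose width is proportional to the standard error of the *pooled* design. Can the multiplier be bounded in terms of $B$ and $\delta$ alone? If not, how fast does it approach the fully sequential one? An experimenter knows her own sampling policy and could try to correct for it, so we allow the estimator to depend on the policy.

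This knowledge is the main obstacle to a lower bound. Showing that least squares is biased is not enough. One needs a single policy under which two values of the target produce indistinguishable data, although the design appears to separate them by many standard errors. The known approach adjusts the queries so that two hypotheses predict the same mean response. Their predicted variances still differ, and hiding that difference takes many small steps.

We use a pair of mirrored priors under which the means and the variances agree exactly, however large the batches are. Each batch after the second adds $\Omega(d)$ to the nominal information about the target, while the data remain independent of it. This gives a lower bound (Theorem 3) that matches the confidence bound of the maximum likelihood estimator (Theorem 1) in all of $d$, $n$, $B$ and $\delta$. A quantile coupling carries the result over to preference feedback.

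We then show that the third batch is necessary. With two batches, a policy-aware estimator beats $\sqrt d$ by a polynomial factor (Theorem 2). The reason is a property of Gaussian posteriors that holds for every prior (Lemma 1). Two batches still cost a polynomial in $d$ (Theorem 4). The table gives the order of the optimal multiplier for Gaussian feedback, a small constant $\delta$, and $n\ge d^2$.

| Batches | Optimal multiplier |
|---|---|
| $B=1$ | $1$ (classical) |
| $B=2$ | between $d^{1/3}$ and $d^{3/8}$ |
| $B\ge3$ | $\sqrt{d\min\{B,\log(1+\sqrt n/d)\}}$ |

We do not determine the exponent in the second row. For $\delta\le d^{-1/2}$, our bounds match for every $B$.

**Related work.** Vakili et al. (2021) posed the tightness of online confidence intervals as an open problem. Least squares can be biased by $\sqrt d$ standard errors under a simple adaptive design (Lattimore and Szepesvári, 2020, Chapter 20), but this leaves open what other estimators can do. Lattimore (2023) proved that the self-normalized bound cannot be improved in general in continuous time, and gave experimental evidence for discrete time. Khamaru et al. (2021) prove discrete-time lower bounds that also apply to procedures that know the policy. These two works are the closest to ours. Both concern policies that adapt throughout the experiment. We take from them the idea of letting the covariate of the target coordinate track a posterior mean. To our knowledge, the optimal dependence on the number of batches was not known.

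Deshpande et al. (2018) and Zhang et al. (2020) construct asymptotically valid intervals from adaptive and batched data. Lin et al. (2023) limit the number of adaptively chosen coordinates, whereas we limit the number of rounds. The upper bound in Theorem 1 uses standard tools, including the enlarged regularizer of Whitehouse et al. (2023).

The two-batch problem is a form of post-selection inference. Berk et al. (2013) protect against every selection rule at once, while our rule is known. Our two-batch lower bound uses a random code as a prior, an idea that appears in the work of Elder (2016) on Bayesian adaptive data analysis.

## 2 Problem Setting

We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The symbols $c,C$ denote positive universal constants that may change from line to line. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

An unknown parameter $\theta\in\mathbb R^d$ satisfies $\|\theta\|\le1$. A query is a vector $x$ with $\|x\|\le1$. We consider two models for its response $y$.

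- *Gaussian feedback:* $y=\langle x,\theta\rangle+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$.
- *Preference feedback:* $y\in\{0,1\}$ and $\mathrm P(y=1)=1/(1+e^{-\langle x,\theta\rangle})$. This is a Bradley–Terry comparison of two arms whose features differ by $x$.

A *$B$-batch policy* chooses matrices $X_1,\dots,X_B$, possibly empty, whose rows are queries. There are at most $n$ rows in total. The matrix $X_b$ is a function of an independent random seed and the earlier response vectors $y_1,\dots,y_{b-1}$. Given these, the responses in batch $b$ are independent. The case $B=n$ is full adaptivity.

The target is $\langle v,\theta\rangle$ for a unit vector $v$ fixed in advance. After a rotation, it is the last coordinate of $\theta$. Define
$$V=\sum_{b=1}^B X_b^\top X_b,\qquad s=\|v\|_{(I+V)^{-1}}.$$
We call $s$ the nominal standard error. By Cauchy–Schwarz,
$$s^{-2}=\min_{\langle v,a\rangle=1}\|a\|_{I+V}^2\ \ge\ \min_{\langle v,a\rangle=1}\|a\|_V^2. \tag{1}$$

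An estimator $T$ is a possibly randomized function of the seed, the queries and the responses. A multiplier $w$ is *valid* for a policy if some estimator, which may be tailored to that policy, satisfies
$$\mathrm P_\theta\big(|T-\langle v,\theta\rangle|\le w\,s\big)\ge1-\delta\qquad\text{for all }\|\theta\|\le1 .$$
The price of pooling is
$$W_B=W_B(d,n,\delta)=\sup_{B\text{-batch policies}}\ \inf\{w: w\text{ is valid}\}.$$
It is nondecreasing in $B$. We assume $0<\delta\le1/8$ throughout and write
$$\Gamma_B=d\min\{B,\ \log(1+\sqrt n/d)\}.$$

## 3 Confidence Bounds

This section gives the upper bounds on $W_B$. Let $\hat\theta$ maximize the likelihood of all the data over the unit ball. This estimator does not use the policy. The following theorem is proved in Appendix A.

**Theorem 1.** *Under either feedback model and any $B$-batch policy, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta\|_{I+V}^2\le C\big(\Gamma_B+\log(1/\delta)\big).$$
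*Consequently, $W_B^2\le C(\Gamma_B+\log(1/\delta))$.*

With two batches one can do better. The noise in the second batch is independent of the design. The only difficulty is to estimate the mean of the first batch along a direction that was chosen after seeing that batch. The next lemma shows that a posterior mean does this well for every prior.

**Lemma 1.** *Let $\mu$ be a finitely supported random vector in $\mathbb R^d$. Let $Y=\mu+Z$ with $Z\sim\mathcal N(0,I)$ independent of $\mu$, and let $\omega$ be independent of $(\mu,Z)$. If $u=u(Y,\omega)$ has norm at most one, then with probability at least $1-\delta$,*
$$|\langle u,\ \mu-\mathrm E[\mu\mid Y]\rangle|\le 8\left(\frac{d^{3/2}\log(4/\delta)}{\delta}\right)^{1/4}.$$

The proof introduces a weak auxiliary observation of $\mu$, as in stochastic localization (El Alaoui and Montanari, 2022). This observation is strong enough to locate $\langle u,\mu\rangle$ but too weak to move the posterior mean far. A minimax argument then removes the prior. Appendix B proves the lemma and the following theorem.

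**Theorem 2.** *Under Gaussian feedback, $W_1\le1+\sqrt{2\log(2/\delta)}$ and*
$$W_2\le C\left(\frac{d^{3/2}\log(1/\delta)}{\delta}\right)^{1/4}.$$

The two-batch estimator depends on the policy, and we do not claim that it is computationally efficient. Next, we construct a policy for which no estimator improves on Theorem 1.

## 4 Algorithm

### 4.1 Measurements

To *measure a nonzero vector $z$ with precision $N$*, set $r=\lceil4N\|z\|^2\rceil$ and make $r$ identical queries as follows.

Under Gaussian feedback, the query is $\sqrt{N/r}\,z$. The outcome $\bar y$ is the sum of the responses divided by $\sqrt{rN}$. Hence
$$\bar y\sim\mathcal N(\langle z,\theta\rangle,\ 1/N). \tag{2}$$

Under preference feedback, the query is $2\sqrt{N/r}\,z$. Let $S$ be the sum of the responses. Let $F$ and $\Phi$ be the distribution functions of $\mathrm{Bin}(r,1/2)$ and $\mathcal N(0,1)$. Using a fresh $U\sim\mathrm{Unif}[0,1]$ from the seed, define
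$$G=\Phi^{-1}\big((1-U)F(S-1)+UF(S)\big),\qquad \bar y=G/\sqrt N. \tag{3}$$
Appendix C shows that (2) then holds approximately.

In both models the queries have norm at most one, and the measurement adds at least $Nzz^\top$ to $V$. Given $\bar y$, the law of the individual responses and of $U$ does not depend on $\theta$. For a policy built from such measurements, we may therefore regard any estimator as a randomized function of the outcomes.

### 4.2 Query-Selection Strategy

Let $2m+1\le d$ and write $\theta=(\alpha,\beta,\tau)$ with $\alpha,\beta\in\mathbb R^m$. The target is $\tau$. Any unused coordinates are set to zero and omitted from the notation.

Algorithm 1 measures $\alpha$ in odd batches and $\beta$ in even batches, and doubles the precision each time. Each measurement also contains a multiple of $\tau$, chosen from the batches of the opposite parity.

> **Algorithm 1** (`Mirror`)
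>
> **Input:** block size $m$, number of batches $B$, initial precision $N$, budget $n$.
>
> **Initialize:** $p\leftarrow0\in\mathbb R^m$ and $q\leftarrow0\in\mathbb R^m$.
>
> For $b=1,\dots,B$, with $N_b=2^{b-1}N$:
>
> 1. If $b$ is odd, measure $(e_i,0,-2q_i)$ with precision $N_b$ for $i=1,\dots,m$. Collect the outcomes in $\bar y_b$. Set $\xi_b=(\bar y_b-p)/2$ and $p\leftarrow p+\xi_b$.
> 2. If $b$ is even, measure $(0,e_i,-2p_i)$ with precision $N_b$ for $i=1,\dots,m$. Collect the outcomes in $\bar y_b$. Set $\xi_b=(\bar y_b-q)/2$ and $q\leftarrow q+\xi_b$.
>
> Halt before any batch that would exceed the budget.

## 5 Analysis

We first record the usual dependence on $\delta$.

**Lemma 2.** *Under either feedback model, $W_1^2\ge\frac18\min\{\log(1/\delta),n\}$.*

*Proof.* Query $v$ exactly $n$ times, so that $s=(n+1)^{-1/2}$. Consider $\theta=\pm\Delta v$ with $\Delta^2=\min\{\log(1/\delta),n\}/(8n)$. In both models, the KL divergence between the two laws of the data is at most $2n\Delta^2\le\frac14\log(1/\delta)$.

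If $w$ is valid and $ws<\Delta$, the sign of $T$ identifies $\theta$ with error probability at most $\delta$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2\delta\ge\frac12\delta^{1/4}$, which is false for $\delta\le1/8$. ∎

### 5.1 Lower Bound: Three or More Batches

We run Algorithm 1 on the random parameter
$$\theta=(g,\ \sigma g,\ \sigma/2),\qquad g\sim\mathcal N(0,I_m/N),\quad \sigma\sim\mathrm{Unif}\{-1,1\}, \tag{4}$$
where $g$ and $\sigma$ are independent. We analyze the run with no budget limit, since the actual run is a function of it. Let $p^{(b)}$ and $q^{(b)}$ be the values of $p$ and $q$ just before batch $b$.

**Lemma 3.** *Under Gaussian feedback and the prior (4), the variables $\sigma,\xi_1,\dots,\xi_B$ are independent, and $\xi_b\sim\mathcal N(0,I/N_{b+1})$. In particular, the outcomes $(\bar y_1,\dots,\bar y_B)$ are independent of the target.*

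*Proof.* Condition on $\sigma$ and define $\rho_b=g-p^{(b)}-\sigma q^{(b)}$. We show by induction that $\xi_1,\dots,\xi_{b-1},\rho_b$ are independent, that the $\xi_j$ have the stated laws, and that $\rho_b\sim\mathcal N(0,I/N_b)$. For $b=1$ this is (4).

Let $\varepsilon_b\sim\mathcal N(0,I/N_b)$ be the fresh noise in $\bar y_b$. Then
$$\bar y_b=\begin{cases}g-\sigma q^{(b)}+\varepsilon_b=p^{(b)}+\rho_b+\varepsilon_b,& b\text{ odd},\\[2pt] \sigma g-\sigma p^{(b)}+\varepsilon_b=q^{(b)}+\sigma\rho_b+\varepsilon_b,& b\text{ even}.\end{cases} \tag{5}$$
Put $\sigma_b=1$ for odd $b$ and $\sigma_b=\sigma$ for even $b$. In both cases,
$$\xi_b=\frac{\sigma_b\rho_b+\varepsilon_b}{2},\qquad \rho_{b+1}=\rho_b-\sigma_b\xi_b=\sigma_b\,\frac{\sigma_b\rho_b-\varepsilon_b}{2}.$$
The vectors $\sigma_b\rho_b$ and $\varepsilon_b$ are i.i.d. centered Gaussians, independent of $\xi_1,\dots,\xi_{b-1}$. Their half-sum and half-difference are therefore independent, each with covariance $I/(2N_b)=I/N_{b+1}$. This completes the induction.

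The resulting law of $(\xi_1,\dots,\xi_B)$ does not depend on $\sigma$. The outcomes are a fixed function of these vectors. ∎

Although the data carry no information about the target, the design reports a small standard error.

**Lemma 4.** *Let $B\ge3$. If all $B$ batches are completed, then under either feedback model,*
$$s^{-2}\ge\tfrac25Q,\qquad\text{where } Q=\sum_{b=2}^{B-1}N_{b+1}\|\xi_b\|^2 .$$

*Proof.* Take any $a=(a',a'',1)$. Then $\|a\|_V^2\ge\sum_b t_b$, where $t_b=N_b\|a'-2q^{(b)}\|^2$ for odd $b$ and $t_b=N_b\|a''-2p^{(b)}\|^2$ for even $b$.

The terms $t_b$ and $t_{b+2}$ measure the distance from the same vector to two points that differ by $2\xi_{b+1}$. Minimizing over that vector gives
$$t_b+t_{b+2}\ge\frac{N_bN_{b+2}}{N_b+N_{b+2}}\,\|2\xi_{b+1}\|^2=\frac45N_{b+2}\|\xi_{b+1}\|^2.$$
Sum over $b=1,\dots,B-2$. Each $t_b$ is counted at most twice, so the claim follows from (1). ∎

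The next lemma, proved in Appendix C, lets us treat the two feedback models together.

**Lemma 5.** *There is a universal integer $K\ge8$ such that the following holds for $N=Km4^B$. Under the prior (4), the joint laws of $(\theta,\bar y_1,\dots,\bar y_B)$ in the two feedback models are within $1/12$ in total variation.*

**Theorem 3.** *Let $d\ge3$, $B\ge3$ and $e^{-n}\le\delta\le1/8$. Under either feedback model,*
$$W_B^2\ \asymp\ d\min\{B,\ \log(1+\sqrt n/d)\}+\log(1/\delta).$$

*Proof.* Theorem 1 gives the upper bound, and Lemma 2 gives $W_B^2\gtrsim\log(1/\delta)$. It remains to show that $W_B^2\gtrsim\Gamma_B$. We first prove, for integers $m\ge1$ and $B\ge3$, that
$$W_B^2\ge\frac{m(B-2)}{4000}\qquad\text{if }\ 2m+1\le d\ \text{ and }\ n\ge100Km^28^B. \tag{6}$$
Set $N=Km4^B\ge32m$ and $\nu=m(B-2)$. Under Gaussian feedback and the prior (4), each of the following three events has probability at most $1/12$.

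1. *The parameter leaves the unit ball.* This requires $\|g\|^2>3/8$. Since $\mathrm E\|g\|^2\le1/32$, Markov's inequality applies.
2. *The budget is exceeded.* By Lemma 3, both $\mathrm E\|p^{(b)}\|^2$ and $\mathrm E\|q^{(b)}\|^2$ are at most $m/N\le1/32$. The expected size of batch $b$ is thus at most $4N_b(m+1/8)+m\le8mN_b$. The expected total is at most $8mN2^B\le n/12$, and Markov's inequality applies again.
3. *The variable $Q$ is below $\nu/400$.* By Lemma 3, $Q\sim\chi^2_\nu$. The Chernoff bound $\mathrm P(\chi_\nu^2\le x\nu)\le(xe^{1-x})^{\nu/2}$ for $x<1$ gives probability at most $\sqrt{e/400}<1/12$.

Let $T$ be any randomized function of the outcomes. Let $\mathcal E$ be the event that none of these three events occurs and $|T-\tau|\ge1/2$.

The second and third events are determined by the outcomes. Given the outcomes, $\tau$ is uniform on $\{\pm1/2\}$, so $|T-\tau|\ge1/2$ with conditional probability at least $1/2$. Hence
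$$\mathrm P(\mathcal E)\ge\tfrac12\cdot\tfrac56-\tfrac1{12}=\tfrac13 .$$
By Lemma 5, $\mathrm P(\mathcal E)\ge1/4$ under preference feedback.

On $\mathcal E$, Lemma 4 gives $s^2\le1000/\nu$. If $w^2<\nu/4000$, then $\mathcal E$ implies both $\|\theta\|\le1$ and $|T-\tau|>ws$. Some parameter in the unit ball therefore has failure probability at least $1/4>\delta$. This proves (6).

We now choose the parameters. Put $n_0=100K\cdot8^3$. If $n<n_0$, then $\Gamma_B\le\sqrt n$ is bounded and Lemma 2 suffices. Otherwise let
$$m=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\ \Big\lfloor\sqrt{n/n_0}\Big\rfloor\Big\},\qquad B'=\min\Big\{B,\ 3+\Big\lfloor\log_8\frac{n}{n_0m^2}\Big\rfloor\Big\}.$$
The pair $(m,B')$ satisfies the conditions of (6), and $m\gtrsim\min\{d,\sqrt n\}$.

If $\sqrt n\le d$, then $m(B'-2)\gtrsim\sqrt n\ge\Gamma_B$. If $\sqrt n>d$, then $m\gtrsim d$ and
$$B'-2\ge\min\Big\{\frac B3,\ \max\Big(1,\ \log_8\frac n{n_0d^2}\Big)\Big\}\gtrsim\min\{B,\ \log(1+\sqrt n/d)\}.$$
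In both cases $W_B^2\ge W_{B'}^2\gtrsim\Gamma_B$. ∎

**Remark.** When $n\le d^2$, three batches are as costly as full adaptivity, and the multiplier at constant confidence is of order $n^{1/4}$. For larger $n$, the fully adaptive price is reached after $O(1+\log(n/d^2))$ batches.

Intervals with a data-dependent multiplier do not escape the lower bound. In the Gaussian construction, any interval with coverage $1-\delta$ on the unit ball contains each of $\pm1/2$ with probability at least $1-\delta-1/12$, by Lemma 3. Its length is therefore at least $s\sqrt{\nu/1000}$ with probability at least $2/3-2\delta$ under the prior.

### 5.2 Lower Bound: Two Batches

Theorem 2 rules out a two-batch version of the construction above. A weaker effect remains: the first batch can leave the posterior split between two distant explanations.

**Theorem 4.** *Let $n\ge d^2$ and $\delta\le1/200$. Under Gaussian feedback,*
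$$W_2\ge c\min\{\sqrt d,\ (d/\delta)^{1/3}\}.$$

*Proof (sketch; the full proof is in Appendix D).* Divide the coordinates into blocks of size $k$. On each block, the prior is an equal mixture of a Gaussian and a random code at the capacity of the Gaussian channel. The posterior log-odds of the true codeword fluctuate on the scale $\sqrt k$. With probability of order $k^{-1/2}$, the codeword and the Gaussian component therefore both have constant posterior mass. Their centers are about $\sqrt k$ apart.

There are about $d/k$ blocks, so such a block exists with probability of order $\min\{1,d/k^{3/2}\}$. The second batch measures the target plus the ambiguous direction. The target then inherits an uncertainty of order $\sqrt k$ standard errors. Taking $k\asymp\min\{d,(d/\delta)^{2/3}\}$ gives the result. ∎

**Corollary 1.** *Under Gaussian feedback, let $n\ge d^2$ and $e^{-n}\le\delta\le1/200$. If $\delta\le d^{-1/2}$, then $W_2^2\asymp d+\log(1/\delta)$. If $d\to\infty$ and $\delta\sqrt d/\log d\to\infty$, then $W_2^2=o(d)$.*

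*Proof.* The first claim combines Theorem 1, Lemma 2 and Theorem 4. The second follows from Theorem 2. ∎

## 6 Conclusion

We determined the price of pooling $B\ge3$ adaptive batches up to universal constants, for both Gaussian and preference feedback. The constrained maximum likelihood estimator attains it, and knowing the policy does not help in the worst case. With two batches and Gaussian feedback, the price at constant confidence is polynomially smaller.

Our lower bounds are worst-case over policies. They show that a dimension-free analysis of a batched algorithm that pools its data must use more than a bound on the number of batches. Identifying useful conditions on the policy is a natural next step. The exact two-batch exponent at constant confidence, which lies in $[1/3,3/8]$, also remains open.

---

# Supplementary Material

## A Proof of Theorem 1

Let $\varepsilon_b$ be $y_b$ minus its conditional mean. In both models, its entries are conditionally independent and 1-sub-Gaussian. Put
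$$H=\sum_bX_b^\top\varepsilon_b,\qquad \Delta=\hat\theta-\theta,\qquad V_\lambda=\lambda I+V.$$

The negative log-likelihood has gradient $-H$ at $\theta$. Its Hessian is at least $V/6$ on the unit ball, because the derivative of the logistic function exceeds $1/6$ on $[-1,1]$. The optimality of $\hat\theta$ gives $\|\Delta\|_V^2\le12\langle H,\Delta\rangle$. Since $\|\Delta\|\le2$,
$$\|\Delta\|_{V_\lambda}^2\le4\lambda+12\|H\|_{V_\lambda^{-1}}\|\Delta\|_{V_\lambda}\le4\lambda+72\|H\|^2_{V_\lambda^{-1}}+\tfrac12\|\Delta\|^2_{V_\lambda}.$$
For every $\lambda\ge1$, it follows that
$$\|\Delta\|_{I+V}^2\le8\lambda+144\|H\|_{V_\lambda^{-1}}^2. \tag{7}$$
We bound the right side in two ways.

**Using the batches.** Let $P_b$ be the orthogonal projection onto the column space of $X_b$, which has dimension at most $d$. For every $a\in\mathbb R^d$,
$$\langle H,a\rangle=\sum_b\langle P_b\varepsilon_b,X_ba\rangle\le\Big(\sum_b\|P_b\varepsilon_b\|^2\Big)^{1/2}\|a\|_V.$$
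Hence $\|H\|^2_{V_1^{-1}}\le\sum_b\|P_b\varepsilon_b\|^2$.

Let $Z$ be an independent standard Gaussian vector. Conditionally on the seed and the earlier batches,
$$\mathrm E\,e^{\|P_b\varepsilon_b\|^2/4}=\mathrm E\,e^{\langle P_bZ,\varepsilon_b\rangle/\sqrt2}\le\mathrm E\,e^{\|P_bZ\|^2/4}\le2^{d/2}.$$
Iterate over $b$ and apply Markov's inequality. With probability at least $1-\delta$,
$$\|H\|^2_{V_1^{-1}}\le2dB+4\log(1/\delta).$$
So (7) with $\lambda=1$ is at most $C(dB+\log(1/\delta))$.

**Using the budget.** Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable queries and conditionally 1-sub-Gaussian noise. It states that for fixed $\lambda>0$, with probability at least $1-\delta$ and at all times simultaneously,
$$\|H\|_{V_\lambda^{-1}}^2\le\log\det(I+V/\lambda)+2\log(1/\delta).$$
Since $\operatorname{tr}V\le n$, the log-determinant is at most $d\log(1+n/(d\lambda))$.

Take $\lambda=\min\{d,\sqrt n\}$ and write $\Lambda=d\log(1+\sqrt n/d)$. Then $1\le\lambda\le\Lambda/\log2$. If $\sqrt n\le d$, the log-determinant is at most $\Lambda$. Otherwise it is at most $d\log(1+n/d^2)\le2\Lambda$. So (7) is at most $C(\Lambda+\log(1/\delta))$.

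Which of $dB$ and $\Lambda$ is smaller does not depend on the data, so we may use the better bound. Finally, $|\langle v,\Delta\rangle|\le s\|\Delta\|_{I+V}$. ∎

## B Confidence Bound for Two Batches

### B.1 Proof of Lemma 1

For $h>0$, let $Y'=\mu+Z'/\sqrt h$ with a fresh $Z'\sim\mathcal N(0,I)$. Define
$$\hat\mu=\mathrm E[\mu\mid Y],\qquad \hat\mu'=\mathrm E[\mu\mid Y,Y'].$$

**Step 1: the posterior mean moves little.** We claim that
$$\mathrm E\|\hat\mu'-\hat\mu\|^2=\mathrm E\|\mu-\hat\mu\|^2-\mathrm E\|\mu-\hat\mu'\|^2\le10\,d^{3/2}h. \tag{8}$$
The equality is the orthogonality of conditional expectations. If $h^2>1/(2d)$, the inequality follows from $\mathrm E\|\mu-\hat\mu\|^2\le\mathrm E\|\mu-Y\|^2=d$. So assume $h^2\le1/(2d)$.

The statistic $(Y+hY')/(1+h)=\mu+\bar Z$ is sufficient for $\mu$, and $\bar Z\sim\mathcal N(0,I/(1+h))$. Thus $\hat\mu'=f(\mu+\bar Z)$ for some function $f$. Let $L$ be the density of $\mathcal N(0,I)$ with respect to the law of $\bar Z$. Since $\hat\mu$ has the smallest mean squared error among functions of $Y$,
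$$\mathrm E\|\mu-\hat\mu\|^2\le\mathrm E\|\mu-f(\mu+Z)\|^2=\mathrm E\big[\|\mu-\hat\mu'\|^2L(\bar Z)\big].$$
By Cauchy–Schwarz, the difference in (8) is at most
$$\big(\mathrm E\|\mu-\hat\mu'\|^4\big)^{1/2}\big(\mathrm E L(\bar Z)^2-1\big)^{1/2}.$$

We have $\mu-\hat\mu'=\mathrm E[\bar Z\mid Y,Y']-\bar Z$. Minkowski's and Jensen's inequalities give
$$\mathrm E\|\mu-\hat\mu'\|^4\le16\,\mathrm E\|\bar Z\|^4\le48d^2.$$
A Gaussian integral gives
$$\mathrm EL(\bar Z)^2=(1-h^2)^{-d/2}\le e^{dh^2}\le1+2dh^2.$$
Since $\sqrt{96}<10$, this proves (8).

**Step 2: the selected direction is located.** Let $A=\langle u,Z'\rangle$ and $\hat A=\mathrm E[A\mid Y,Y',\omega]$. Because $\omega$ is independent of $(\mu,Y,Y')$,
$$\langle u,\mu-\hat\mu'\rangle=(\hat A-A)/\sqrt h.$$
The vector $Z'$ is independent of $u$, so $\mathrm Ee^{tA}\le e^{t^2/2}$ for all real $t$. By Jensen's inequality, the same bound holds for $\hat A$. Cauchy–Schwarz then gives $\mathrm Ee^{t(\hat A-A)}\le e^{2t^2}$. Therefore, for $x>0$,
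$$\mathrm P\big(|\langle u,\mu-\hat\mu'\rangle|>x\big)\le2e^{-hx^2/8}.$$

**Step 3: combining the bounds.** By (8) and Markov's inequality,
$$\mathrm P\big(|\langle u,\mu-\hat\mu\rangle|>2x\big)\le2e^{-hx^2/8}+\frac{10d^{3/2}h}{x^2}.$$
Choose $x^4=160\,d^{3/2}\log(4/\delta)/\delta$ and $h=8\log(4/\delta)/x^2$. Each term then equals $\delta/2$. The lemma follows from $2\cdot160^{1/4}<8$. ∎

### B.2 Proof of Theorem 2

Fix a policy. Let $a_0=(I+V)^{-1}v$ and $a_b=X_ba_0$. Then
$$\langle v,\theta\rangle=\langle a_0,\theta\rangle+\sum_{b\ge1}\langle a_b,X_b\theta\rangle,\qquad s^2=\sum_{b\ge0}\|a_b\|^2. \tag{9}$$

For one batch, use $T=\langle a_1,y_1\rangle$. Its error is $\langle a_1,\varepsilon_1\rangle-\langle a_0,\theta\rangle$, and $a_1$ is independent of $\varepsilon_1$. A Gaussian tail bound gives the first claim.

For two batches, let $\Theta$ be a finite subset of the unit ball that is an $\eta$-net of it, with $\eta=\delta/(2\sqrt{n+1})$. For a prior $\pi$ on $\Theta$, let $\hat\mu$ be the posterior mean of $X_1\theta$ given the seed and $y_1$. Define
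$$T_\pi=\langle a_1,\hat\mu\rangle+\langle a_2,y_2\rangle.$$
By (9),
$$T_\pi-\langle v,\theta\rangle=-\langle a_0,\theta\rangle+\langle a_1,\hat\mu-X_1\theta\rangle+\langle a_2,\varepsilon_2\rangle.$$

The first term has absolute value at most $s$. The third is conditionally a centered Gaussian with variance at most $s^2$.

For the second term, condition on the seed, which fixes $X_1$. The column space of $X_1$ has dimension at most $d$ and contains $X_1\theta$ and $a_1$. Let $Y$ be the projection of $y_1$ onto this space, and let $\omega=y_1-Y$, which is independent noise. The vector $a_1/s$ is a function of $(Y,\omega)$ of norm at most one. So Lemma 1 applies.

Allow failure probability $\delta/4$ for each of the last two terms. Under $\pi$, we get $|T_\pi-\langle v,\theta\rangle|\le w_0s$ with probability at least $1-\delta/2$, where
$$w_0=1+8\Big(\frac{4d^{3/2}\log(16/\delta)}{\delta}\Big)^{1/4}+\sqrt{2\log(8/\delta)}.$$

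We now remove the prior. As $T$ ranges over randomized estimators, the risk vectors
$$\big(\mathrm P_\theta(|T-\langle v,\theta\rangle|>w_0s)\big)_{\theta\in\Theta}$$
form a convex subset of $[0,1]^\Theta$. For every $\pi$, some member has $\pi$-average at most $\delta/2$. The minimax theorem, applied to the closure of this set, gives one estimator $T$ whose risk is at most $3\delta/4$ at every point of $\Theta$.

Finally, take any $\theta$ in the unit ball and $\theta'\in\Theta$ within distance $\eta$. The KL divergence between the two laws of the data is at most $n\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/4$. Also,
$$|\langle v,\theta-\theta'\rangle|\le\eta\le(n+1)^{-1/2}\le s.$$
Hence $w_0+1$ is valid, which proves the theorem. ∎

## C Proof of Lemma 5

The randomized quantile transform in (3) is a standard tool in the comparison of experiments; see Brown et al. (2004). We derive the bound we need from Tusnády's inequality.

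**Tusnády's inequality** (Bretagnolle and Massart, 1989). *Let $F$ be the distribution function of $\mathrm{Bin}(r,1/2)$, and let $S(x)=\min\{j:F(j)\ge\Phi(x)\}$. Then $D(x)=S(x)-r/2-x\sqrt r/2$ satisfies $|D(x)|\le1+x^2/8$.*

**One measurement.** Consider a measurement of $z$ in batch $b$, and put
$$\zeta=\langle z,\theta\rangle,\qquad \eta=2\sqrt{N_b/r}\,\zeta,\qquad t=\eta\sqrt r/2=\sqrt{N_b}\,\zeta.$$
The log-odds of each binary response equal $\eta$. Algorithm 1 only measures vectors with $\|z\|\ge1$, so $|\eta|\le|\zeta|$.

Under Gaussian feedback, $\sqrt{N_b}\,\bar y$ has the density $f$ of $\mathcal N(t,1)$. Under preference feedback, it equals the variable $G$ in (3), and $S=S(G)$ almost surely. When $\eta=0$, $G$ is standard normal. Multiplying by the binomial likelihood ratio shows that in general $G$ has density
$$\tilde f(x)=\Phi'(x)\,\frac{e^{\eta(S(x)-r/2)}}{\cosh(\eta/2)^r}=f(x)\,\frac{e^{\eta D(x)}}{\mathrm E_fe^{\eta D}}.$$
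Here $\mathrm E_fe^{\eta D}=\cosh(\eta/2)^re^{-t^2/2}\le1$. Therefore
$$\mathrm{KL}(f\,\|\,\tilde f)=\log\mathrm E_fe^{\eta D}-\mathrm E_f[\eta D]. \tag{10}$$

Let $\kappa=|\eta|(1+t^2)$, and write a draw from $f$ as $t+Z$ with $Z\sim\mathcal N(0,1)$. Tusnády's inequality gives $|\eta D|\le\kappa(1+Z^2/4)$. We distinguish two cases.

- If $\kappa\ge1$, then (10) is at most $\mathrm E_f|\eta D|\le\frac54\kappa^2$.
- If $\kappa<1$, use $\log x\le x-1$ and $e^x-1-x\le x^2e^{|x|}/2$. Then (10) is at most
$$\frac{\kappa^2}2\,\mathrm E\Big[(1+Z^2/4)^2e^{1+Z^2/4}\Big]=C\kappa^2.$$

In both cases,
$$\mathrm{KL}(f\,\|\,\tilde f)\le C\big(\zeta^2+N_b^2\zeta^6\big). \tag{11}$$

**All measurements.** Under Gaussian feedback and the prior (4), equation (5) shows that $\zeta$ is a coordinate of $p^{(b)}+\rho_b$ or of $q^{(b)}+\sigma\rho_b$. By the proof of Lemma 3, it is a centered Gaussian with variance at most
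$$\sum_{j<b}\frac1{N_{j+1}}+\frac1{N_b}=\frac1N.$$
In both models, the measured vectors are the same functions of the earlier outcomes. By the chain rule and (11), the KL divergence between the two joint laws is at most
$$Cm\sum_{b=1}^B\Big(\frac1N+\frac{15N_b^2}{N^3}\Big)\le\frac{Cm4^B}{N}=\frac CK .$$
For a large enough universal $K$, Pinsker's inequality gives total variation at most $1/12$. ∎

## D Proof of Theorem 4

### D.1 One Block

Let $k$ be even and $M=2^{k/2}$. Draw a codebook $c_1,\dots,c_M$ independently from $\mathcal N(0,I_k)$. With probability $1/2$, draw $\phi$ from $\mathcal N(0,I_k)$. Otherwise, let $\phi$ be a uniformly chosen codeword. We observe $Y=\phi+Z$ with $Z\sim\mathcal N(0,I_k)$.

Let $\gamma_a$ be the density of $\mathcal N(0,aI_k)$, and define
$$L_j=\frac{\gamma_1(Y-c_j)}{M\,\gamma_2(Y)}.$$
Given the codebook and $Y$, the posterior of $\phi$ is a mixture of $\mathcal N(Y/2,I/2)$ and the point masses at $c_1,\dots,c_M$. The weights are proportional to $1,L_1,\dots,L_M$.

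Call the block *ambiguous* if $\sum_jL_j\le7$ and some index $j$ satisfies
$$L_j\ge1\qquad\text{and}\qquad\sqrt k/2\le\|c_j-Y/2\|\le\sqrt k. \tag{12}$$
In an ambiguous block, the Gaussian component and the codeword $c_j$ each have posterior weight at least $1/8$. The next lemma rests on the $\sqrt k$-scale fluctuation of the information density, familiar from finite-blocklength coding (Polyanskiy et al., 2010).

**Lemma 6.** *There are universal constants $c_*\in(0,1]$ and $k_0$ such that, for even $k\ge k_0$, the block is ambiguous with probability at least $c_*/\sqrt k$. The probability includes the draw of the codebook.*

*Proof.* By symmetry, and at the cost of a factor $1/2$, we may condition on $\phi$ being the first codeword. Put $A=Y/\sqrt2$. Then
$$\log L_1=\frac{\|Y\|^2}4-\frac{\|Z\|^2}2=\frac12\langle A+Z,\ A-Z\rangle.$$
The vectors $A+Z$ and $A-Z$ are independent Gaussians with covariances $(2+\sqrt2)I$ and $(2-\sqrt2)I$. So $\log L_1$ has the law of $\langle G,G'\rangle/\sqrt2$ for independent $G,G'\sim\mathcal N(0,I_k)$.

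For large $k$, we have $\|G\|^2\in[k/2,2k]$ with probability at least $1/2$. Given such a $G$, the variable $\langle G,G'\rangle/\sqrt2$ is a centered Gaussian with variance in $[k/4,k]$. Hence $\mathrm P(1\le L_1\le e)\ge c/\sqrt k$.

Next, $\|c_1-Y/2\|^2\sim\chi_k^2/2$. The distance condition in (12) therefore fails for $j=1$ with probability at most $2e^{-ck}$, which is $o(k^{-1/2})$.

Finally, given $c_1$ and $Z$, each $L_j$ with $j\ge2$ has mean $1/M$. By Markov's inequality, $\sum_{j\ge2}L_j\le4$ with conditional probability at least $3/4$. Since $e+4<7$, the lemma follows. ∎

### D.2 The Policy

By Lemma 2, we may assume that $d$ exceeds a large universal constant. Set
$$d'=\lfloor d/8\rfloor,\qquad \delta'=\max\{\delta,\ 1/\sqrt{d'}\}.$$
Let $k$ be the largest even integer that is at most $\big(c_*d'/(256\delta')\big)^{2/3}$. For large $d$, we have $k_0\le k\le d'$ and $e^{-d'/2}<\delta'\le1/200$. Moreover, $k\to\infty$ as $d\to\infty$, and
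$$\sqrt k\gtrsim\min\{\sqrt d,\ (d/\delta)^{1/3}\}. \tag{13}$$

Take $J=\lfloor d'/k\rfloor\ge d'/(2k)$ independent blocks, each with its own codebook. From now on, $\phi\in\mathbb R^{Jk}$ denotes their concatenation. Draw $t$ independently and uniformly from $[-2\sqrt k,2\sqrt k]$, and set
$$\theta=(\phi,t)/R,\qquad R^2=8d'.$$
The target is $t/R$. For fixed codebooks, the policy has two batches.

1. Measure each of the $Jk$ block coordinates with precision $R^2$. After multiplying by $R$, this gives $Y=\phi+Z$.
2. In the first ambiguous block, take the first index $j$ that satisfies (12). Let $u$ be the unit vector supported on that block in the direction of $c_j-Y/2$. If no block is ambiguous, let $u=e_1$. Measure $(u,1)$ with precision $R^2$. After multiplying by $R$, this gives
$$Y'=t+\langle u,\phi\rangle+Z',\qquad Z'\sim\mathcal N(0,1).$$

The policy uses at most $4R^2(d'+2)\le64d'^2\le n$ queries. By (1),
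$$s^{-2}\ge R^2\min_a\big\{\|a\|^2+(1+\langle u,a\rangle)^2\big\}=R^2/2. \tag{14}$$

### D.3 The Error Probability

Fix the codebooks and a value of $Y$ for which some block is ambiguous. Let $A=\langle u,\phi\rangle+Z'$, so that $Y'=t+A$ with $t$ independent of $A$.

The conditional law of $A$ is a mixture with two components of weight at least $1/8$ each. They are Gaussians with variances $3/2$ and $1$, and their means differ by between $\sqrt k/2$ and $\sqrt k$. Let $A_0$ and $A_1$ be independent draws from these components. For large $k$, with probability at least $1/2$,
$$\sqrt k/4\le|A_0-A_1|\le2\sqrt k. \tag{15}$$

Let $\hat t$ be any estimator of $t$, and fix $A_0,A_1$ that satisfy (15). When $A=A_i$, the observation $Y'$ is uniform on an interval of length $4\sqrt k$. The two intervals overlap in length at least $2\sqrt k$. At each point of the overlap, the two corresponding values of $t$ differ by at least $\sqrt k/4$. So the probabilities of the event $\{|\hat t-t|\ge\sqrt k/8\}$ under $A=A_0$ and under $A=A_1$ sum to at least $1/2$.

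Averaging over $A_0$ and $A_1$, this event has conditional probability at least $\frac18\cdot\frac12\cdot\frac12=\frac1{32}$. For fixed codebooks, every estimator therefore satisfies
$$\mathrm P\big(|\hat t-t|\ge\sqrt k/8,\ \|\theta\|\le1\big)\ge\frac1{32}\mathrm P(\text{some block is ambiguous})-\mathrm P(\|\theta\|>1). \tag{16}$$

We now average the right side over the codebooks. By Lemma 6 and independence, the first term has mean at least
$$\frac1{32}\Big(1-e^{-Jc_*/\sqrt k}\Big)\ge\frac1{64}\min\Big\{1,\ \frac{c_*d'}{2k^{3/2}}\Big\}\ge2\delta'.$$
After averaging, $\phi\sim\mathcal N(0,I_{Jk})$. Since $t^2\le4d'$, the second term has mean at most
$$\mathrm P(\|\phi\|^2>4d')\le2^{d'/2}e^{-d'}\le e^{-d'/2}<\delta'.$$
Hence there are codebooks for which the right side of (16) exceeds $\delta$. Fix them.

For the resulting policy and any estimator $T$, apply (16) to $\hat t=RT$. Some $\theta$ in the unit ball then satisfies, with probability greater than $\delta$,
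$$|T-\langle v,\theta\rangle|\ge\frac{\sqrt k}{8R}>\frac{\sqrt k}{12}\,s,$$
where the last step uses (14). Thus $W_2\ge\sqrt k/12$, and (13) completes the proof. ∎
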